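# Limits of Model-Induced Regularization in Bayesian Matrix Factorization with Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fully observed matrix, *variational Bayesian matrix factorization* (VBMF) shrinks the data even under flat priors. We determine how far this effect extends to missing entries, for global VB solutions with known noise variance and a prescribed prior variance $c$. Consider a connected observation pattern in an $L\times M$ matrix, $L\le M$, and let $\rho$ be the largest value of $p+q$ over entirely missing $p\times q$ submatrices. As $c\to\infty$, the VB posterior of the target matrix stays bounded for all data if and only if $\rho<M$. When $\rho>M$, it diverges at rate $c$ for all data. Some patterns also contain *observed* entries whose estimates tend to zero whatever the data, and we characterize these entries exactly. We then locate the onset of this erasure in two settings. For rank-one models at low noise, the VB posterior and the exact posterior both follow a weighted independent set problem. For one missing block and a low-rank target, a non-asymptotic bound shows, under a spectral gap condition, that VBMF hard-thresholds the opposite block at a level that *increases* with $c$.

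**Keywords:** matrix factorization, variational Bayes, missing entries, model-induced regularization, bipartite matching

## 1. Introduction

*Matrix factorization* (MF) represents a target matrix as a product $U=BA^\top$. Its variational Bayesian (VB) treatment was introduced to predict missing entries (Lim and Teh, 2007; Raiko et al., 2007). The sharpest theory of the method, however, concerns matrices with no missing entry.

### 1.1 Theory of VBMF

Nakajima and Sugiyama (2011) proved that, under full observation, VBMF replaces each singular value $\gamma$ of the data by a value $\widehat\gamma$ with

$$0\le\widehat\gamma\le\max\{0,\ \gamma-M\sigma^2/\gamma\}.\tag{1}$$

Here $\sigma^2$ is the noise variance. This bound does not involve the prior. As the prior widens, the level below which $\widehat\gamma=0$ decreases to $\sigma\sqrt M$. They named the effect *model-induced regularization*, and left its extension to missing entries open.

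Nakajima et al. (2013) replaced (1) by the exact solution, and Nakajima et al. (2015) analyzed rank recovery, both under full observation. For missing entries, Seeger and Bouchard (2012) used the fully observed solution inside an algorithm. Alquier and Ridgway (2020) proved concentration of tempered VB posteriors under random sampling and hierarchical priors. These results do not describe wide priors on a given observation pattern.

### 1.2 Observation Patterns and Non-identifiability

The closest work to ours comes from random matrix theory. For rank one and *zero data*, the VB stationarity condition is the vector Dyson equation. Krüger and Renfrew (2021) classified its singularities through the zero submatrices of a variance profile. The square, zero-data, rank-one case of our Theorem 1 is essentially contained in their work. Our Lemma 7 extends their device of splitting a variational functional along a matching. With zero data the estimator vanishes, so the loss of observations studied here does not arise in that setting.

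The underlying competition between likelihood and prior volume is that of the paradox of Lindley (1957) and Bartlett (1957). Here it takes place inside a single model. The relevant volume exponent of the fully observed MF model is due to Aoyagi and Watanabe (2005). The pattern with one missing block was studied by Cai et al. (2016), who gave a non-Bayesian estimator for it.

### 1.3 Our Contribution

We show that no prior-independent bound like (1) holds for all patterns, and we identify the obstruction. It is a missing $p\times q$ submatrix with $p+q\ge M$.

- For every model rank and every connected pattern, we classify the growth of the VB posterior under widening priors (Theorem 1).
- In the same generality, we find exactly which observed entries are estimated as zero in the flat limit for all data (Theorem 2). They can be almost all of the observations.
- For rank-one models and targets without zero entries, we find the critical prior width in the low-noise limit. It is the same for VB and for exact Bayesian inference (Theorem 3).
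- For one missing block and a target within the model rank, we prove a finite-sample hard-thresholding law under a spectral gap condition (Theorem 4). It gives a sharp transition for priors of *unit* variance (Corollary 1).
- For every rank, the exact posterior escapes to infinity once a missing submatrix is large enough (Theorem 5).

All VB statements concern global minimizers of the free energy, with Gaussian priors and a Gaussian likelihood. The hyperparameters are given, not learned.

### 1.4 Organization

Section 2 fixes the model. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Bayesian Matrix Factorization with Missing Entries

### 2.1 Formulation

Let $1\le H\le L\le M$. An $L\times M$ matrix $V$ is observed on a set $\Omega$ of entries. We regard $\Omega$ as the edge set of a bipartite graph whose $n=L+M$ vertices are the rows and columns. **We assume throughout that this graph is connected**, since otherwise the inference splits over its components.

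Each vertex $v$ carries a vector $x_v\in\mathbb R^H$, which is a row of $B$ or of $A$. The model is

$$U_{ij}=x_i^\top x_j,\qquad V_{ij}\sim\mathcal N(U_{ij},\sigma^2)\ \ \text{for }(i,j)\in\Omega,\qquad x_v\sim\mathcal N(0,cI_H).$$

Thus $c$ is the product $c_{a_h}c_{b_h}$ of Nakajima and Sugiyama (2011). We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\Omega$ for its restriction to $\Omega$, and $\|\cdot\|_{\rm op}$ for the operator norm. The $h$-th largest singular value is $\gamma_h(\cdot)$.

### 2.2 Variational Bayesian Matrix Factorization

If $A$ and $B$ are constrained to be independent, the optimal trial distribution has the form $r=\prod_v\mathcal N(\mu_v,\Sigma_v)$. The stronger column-wise constraint makes each $\Sigma_v$ diagonal. **Our results hold under either constraint.**

Put $S_v=\mu_v\mu_v^\top+\Sigma_v$, so that $\langle U_{ij}^2\rangle_r=\operatorname{tr}(S_iS_j)$. Up to a term independent of $r$, twice the free energy is

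$$\mathcal L(r)=\frac{\langle\|V-U\|_\Omega^2\rangle_r}{\sigma^2}+\sum_v\Big(\frac{\operatorname{tr}S_v}{c}-\log\det\Sigma_v\Big).\tag{2}$$

Its sublevel sets are compact. A *VB posterior* is any global minimizer, and the *VB estimator* is $\widehat U_{ij}=\mu_i^\top\mu_j$.

### 2.3 Missing Rectangles

A *missing rectangle* is a product $P\times Q$ of nonempty row and column sets that is disjoint from $\Omega$. Define

$$\rho=\max\{|P|+|Q|:\ P\times Q\text{ is a missing rectangle}\},$$

with $\rho=0$ if nothing is missing. Given $P\times Q$, we denote the remaining rows by $R$ and the remaining columns by $K$.

A vertex set $\mathcal I$ is *independent* if it contains no edge. The largest size of such a set is $\max(\rho,M)$. The *core* of $\mathcal I$ is the set of edges with neither end in $\mathcal I$. For $\mathcal I=P\cup Q$, the core is $\Omega\cap(R\times K)$. It is nonempty, because no other edge can join $P\cup K$ to $R\cup Q$.

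A vertex is *forced* if it lies in no maximum independent set. If $\rho\le M$, no column is forced. If $\rho>M$, the forced rows and columns are those avoided by every largest missing rectangle.

## 3. Analysis of Bayesian MF with Missing Entries

### 3.1 VBMF with Flat Priors

We fix $\Omega,H,\sigma,V$ and let $c\to\infty$. We measure the size of the VB posterior by $\Psi=\langle\|U\|^2\rangle_r^{1/2}$, which is at least $\|\widehat U\|$. The next two theorems are proved in Appendix B.

**Theorem 1** *For any choice of VB posteriors, the following holds as $c\to\infty$.*

1. *If $\rho<M$, then $\Psi=O(1)$ for every $V$.*
2. *If $\rho=M$, then $\Psi=o(c)$ for every $V$, and $\Psi\to\infty$ for some $V$.*
3. *If $\rho>M$, then $\Psi=\Theta(c)$ for every $V$.*

*When $H=1$, there is also a $V$ with $\|\widehat U\|\to\infty$ in case 2, and a $V$ with $\|\widehat U\|=\Theta(c)$ in case 3.*

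The failure is not confined to the missing entries.

**Theorem 2** *Let $(i,j)\in\Omega$. Then $\widehat U_{ij}\to0$ for every $V$ if and only if both $i$ and $j$ are forced. In that case $\langle U_{ij}^2\rangle_r=O(c^{-2})$.*

The VB posterior therefore becomes certain that such an entry is zero, however large its observed value.

The MAP estimator behaves differently. Suppose $V$ agrees on $\Omega$ with a matrix $U^*$ of rank at most $H$. Comparing objective values gives

$$\sigma^{-2}\|V-\widehat U^{\rm MAP}\|_\Omega^2+\tfrac2c\|\widehat U^{\rm MAP}\|_{\rm tr}\le\tfrac2c\|U^*\|_{\rm tr},$$

where $\|\cdot\|_{\rm tr}$ is the trace norm. So, on every pattern, MAP stays bounded and fits these data in the limit.

### 3.2 Onset of Erasure for Arbitrary Patterns

We next ask how wide the prior must be. For a target $U^*$, a number $\tau>0$ and an independent set $\mathcal I$, define

$$J(\mathcal I)=\sum_{e\in{\rm core}(\mathcal I)}(U_e^*)^2-2\tau|\mathcal I|,\qquad \tau^*=\min_{|\mathcal I|>M}\frac{\sum_{e\in{\rm core}(\mathcal I)}(U_e^*)^2}{2(|\mathcal I|-M)}.$$

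We set $\tau^*=\infty$ if $\rho\le M$. The following theorem is proved in Appendix C.

**Theorem 3** *Let $H=1$, and let $U^*$ have rank one and no zero entry. Fix $\Omega$, and suppose that $\sigma\to0$, $V\to U^*$ on $\Omega$, and $\sigma^2\log c\to\tau\in(0,\infty)$. The following holds both for VB posteriors and for the exact posterior.*

1. *If $\tau<\tau^*$, then $U_e\to U_e^*$ in mean square for every $e\in\Omega$.*
2. *Suppose that $\tau>\tau^*$ and that $J$ has a unique minimizer. This minimizer is $P\cup Q$ for a missing rectangle $P\times Q$. In mean square, $U_e\to0$ on its core and $U_e\to U_e^*$ on the rest of $\Omega$. On $P\times Q$, we have $\log|U_{ij}|/\log c\to1$ in probability.*

*In case 2, the VB estimator satisfies $|\widehat U_{ij}|=c^{1+o(1)}$ on $P\times Q$.*

In this setting, erasure is a property of the model and does not come from the VB approximation.

### 3.3 VBMF with One Missing Block

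Now let $\Omega$ be the complement of one rectangle $P\times Q$. The observed blocks are $P\times K$, $R\times Q$ and the core $R\times K$. Put

$$\delta=|P|+|Q|-M,\qquad \widetilde\gamma^{\,2}=\max(\delta,0)\,\sigma^2\log\frac{c^2M}{\sigma^2}.\tag{3}$$

Given $U^*$, let $U^\circ$ be obtained by deleting, from the block $U^*_{RK}$ only, the singular components with values at most $\widetilde\gamma$. The next theorem and its corollary are proved in Appendix D.

**Theorem 4** *There are constants $C,C'$ depending only on $H$ with the following property. Let $V=U^*+\mathcal E$ with $\operatorname{rank}U^*\le H$. Suppose that, for some $s\ge3$,*

$$\|U^*\|_{\rm op}^2\le sM\sigma^2,\qquad\|\mathcal E\|_{\rm op}\le3\sigma\sqrt M,\qquad c^2M\ge s\sigma^2 .$$

*Suppose also that, for some $\eta\in(0,1)$, no squared singular value of $U^*_{RK}$ lies strictly between $(1-\eta)\widetilde\gamma^{\,2}$ and $\widetilde\gamma^{\,2}/(1-\eta)$. Then every VB estimator satisfies*

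$$\|\widehat U-U^\circ\|_\Omega^2\le C\eta^{-2}\sigma^2M\log s.\tag{4}$$

*Let $g=\min\{\gamma_H(U^*_{PK}),\gamma_H(U^*_{RQ}),\gamma_H(U^*_{RK})\}$. If, in addition, $g^2\ge C'\eta^{-2}\sigma^2M\log s$ and $\gamma_H(U^*_{RK})\le\widetilde\gamma$, then*

$$\|\widehat U_{PQ}\|_{\rm op}\ge\frac{g^2c}{4\sigma^2}\;s^{-CM/(\eta\delta)}.\tag{5}$$

Gaussian noise meets the condition on $\mathcal E$ with probability at least $1-e^{-M/2}$ (Davidson and Szarek, 2001). The bound (4) is uniform in $c$. For fixed $\eta$ and large $s$, it is much smaller than the signal scale $sM\sigma^2$.

Under full observation, widening the prior lowers the threshold to $\sigma\sqrt M$. When $\delta>0$, it raises the threshold (3) without bound. In large matrices, unit variance is already wide enough for this to matter.

**Corollary 1** *Let $L=M=3m$, $|P|=|Q|=2m$ and $H=\sigma=c=1$, with Gaussian noise. Let $U^*$ have rank one, with all entries of magnitude $\sqrt{\kappa(\log m)/m}$ for a fixed $\kappa>0$. As $m\to\infty$, with probability tending to one,*

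$$\frac{\|\widehat U-U^*\|}{\|U^*\|}\ \begin{cases}=o(1)&\text{if }\kappa>1,\\ \ge m^{1/2-o(1)}&\text{if }\kappa<1.\end{cases}$$

*With the narrower prior $c^2=\kappa(\log m)/m$, the relative error is $o(1)$ for every $\kappa>0$.*

### 3.4 Full-Bayesian Matrix Factorization

The exact posterior also diverges at higher ranks (Appendix E).

**Theorem 5** *Let $\rho>M$, and put $\beta=H(\rho-M)-\lfloor\max(H+L-M,0)^2/4\rfloor$. For fixed $V$, $\sigma$ and $t>0$, the exact posterior probability of $\{\|U\|\le t\}$ is $O(c^{-\beta}\log c)$ as $c\to\infty$.*

The exponent $\beta$ is positive whenever $\rho>M+H/4$. If $H\le M-L+3$, it is positive for every $\rho>M$.

## 4. Illustration of Influence of the Observation Pattern

### 4.1 A Three-by-Three Example

Let $H=1$, and observe the first row and the first column of the all-ones $3\times3$ matrix. The rank-one completion is unique. Here $\rho=4$ and $\tau^*=1/2$. For $\tau>1/2$, Theorem 3 gives

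$$V=\begin{pmatrix}1&1&1\\1&?&?\\1&?&?\end{pmatrix},\qquad \big(|\widehat U_{ij}|\big)=\begin{pmatrix}o(1)&1+o(1)&1+o(1)\\1+o(1)&c^{1+o(1)}&c^{1+o(1)}\\1+o(1)&c^{1+o(1)}&c^{1+o(1)}\end{pmatrix}.$$

To see the mechanism, multiply the four parameters of the missing block by $t$ and divide the other two by $t$. Among the observed entries only the corner changes. This costs a likelihood factor of at most $e^{1/(2\sigma^2)}$, however large $t$ is. Parameter volume grows by $t^2$, and the prior allows $t$ up to about $\sqrt c$. Volume wins once $c$ exceeds about $e^{1/(2\sigma^2)}$.

### 4.2 Few Missing Entries

A missing rectangle with $p+q\ge M$ has at least $M-1$ entries. Every pattern with fewer missing entries is therefore in case 1 of Theorem 1. For $L\ge2$ this count is sharp, since a row with a single observation gives $\rho\ge M$.

For $L\ge3$, suppose that two rows are observed only in the first column and that nothing else is missing. By Theorem 2, all the other entries of that column are erased.

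### 4.3 Almost All Observations Erased

Let $|R|=|K|=k$ and $|P|=|Q|=k+1$. Observe all of $R\times K$, a path through $Q\cup R$ with both ends in $Q$, and a path through $P\cup K$ with both ends in $P$. An independent set contains at most $k+1$ vertices of each path, with equality only for $Q$ and for $P$. Hence $P\cup Q$ is the unique maximum independent set. Flat-prior VBMF erases $k^2$ of the $k^2+4k$ observations, for every $H$ and every $V$.

## 5. Conclusion

On connected patterns, flat-prior VBMF has a bounded posterior for all data exactly when $\rho<M$. For $\rho>M$, the volume effect behind model-induced regularization can remove observations and inflate predictions. We located this transition for rank-one models at low noise, and for one missing block at any rank.

The critical prior variance is exponential in the signal-to-noise ratio of the core, divided by the excess $|P|+|Q|-M$. It can be enormous for strong signals, although Corollary 1 shows that unit variance can exceed it. Our results do not say which local minimum an iterative algorithm reaches, and they do not cover learned hyperparameters. For the exact posterior with $H>1$, we have only a sufficient condition for divergence.

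## Appendix A. Matchings in Bipartite Graphs

Let $\nu$ be the size of a maximum matching. Let $D$ be the set of vertices missed by at least one maximum matching. We use three classical facts (see Lovász and Plummer, 1986, Chapters 1 and 3).

- *Hall's theorem.* Some matching covers all rows if and only if every row set $P$ has at least $|P|$ neighbors.
- *König's theorem.* The largest independent set has $n-\nu$ vertices. Consequently, a maximum independent set contains $D$ and exactly one end of each edge of any maximum matching.
- *The theorem of Dulmage and Mendelsohn (1958).* The forced vertices are exactly the neighbors of $D$.

Put $d=n-2\nu=2\max(\rho,M)-n$. Draw a maximum matching uniformly at random. Let $w_e$ be the probability that it contains $e$, and $w_v$ the probability that it misses $v$. Then

$$w_v+\sum_{e\ni v}w_e=1,\qquad\sum_vw_v=d,\qquad w_v>0\iff v\in D.\tag{6}$$

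All lemmas are proved in Appendix F.

**Lemma 6** *Let $\rho<M$. If $L<M$, every column is in $D$. If $L=M$, every edge lies in a maximum matching.*

## Appendix B. Proof of Theorem 1 and Theorem 2

Here $C$ denotes positive constants independent of $c$.

**Lemma 7** *For fixed $V$ and all $c\ge1$, we have $|\min\mathcal L+Hd\log c|\le C$. Moreover, every VB posterior satisfies:*

(a) *$S_v\preceq CcI_H$ for all $v$, and $S_v\succeq(c/C)I_H$ for $v\in D$;*

(b) *$S_i\preceq CS_j^{-1}$ on all edges $(i,j)$, and $S_i\succeq S_j^{-1}/C$ on edges of maximum matchings.*

Both relations in (b) are symmetric in $i$ and $j$. Combining (a) and (b) gives

$$S_v\preceq(C/c)I_H\quad\text{for every neighbor $v$ of }D.\tag{7}$$

**Lemma 8** *Let $\mathcal I$ be a maximum independent set and let $\xi\in\{0,1\}^n$. Let $V_{ij}=t\xi_i\xi_j$ on the edges meeting $\mathcal I$, and $V=0$ on the core. For $t\ge2$ and $c\ge t^2+H$, every VB posterior satisfies $\langle\|V-U\|_\Omega^2\rangle\le C\log t$, with $C$ independent of $t$ and $c$.*

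**The case $\rho<M$.** If $L<M$, Lemma 6 and (7) give $S_i\preceq(C/c)I_H$ for every row. Part (a) then bounds every $\operatorname{tr}(S_iS_j)$. If $L=M$, both inequalities in (b) hold on all edges. Applying them alternately along a path from any row $i$ to any column $j$ gives $S_i\preceq CS_j^{-1}$. In both cases $\Psi=O(1)$.

**The case $\rho>M$.** Now $\nu<L$, so $D$ contains a row $i'$ and a column $j'$. Part (a) gives $\operatorname{tr}(S_{i'}S_{j'})\ge c^2/C$ and $\Psi\le Cc$.

**The case $\rho=M$.** Here $d=M-L$. Substitute $x_i'=\sqrt c\,x_i$ for rows and $x_j'=x_j/\sqrt c$ for columns. Then

$$\mathcal L(r)+Hd\log c=\mathcal L_\infty(r')+c^{-2}\sum_i\operatorname{tr}S_i',$$

where the functional $\mathcal L_\infty$ does not involve $c$. The minimum $m(c)$ of this expression is nonincreasing in $c$, and it converges by Lemma 7. Using the minimizer for $c$ as a candidate for $2c$ gives

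$$\frac3{4c}\sum_i\operatorname{tr}S_i\le m(c)-m(2c)\to0.\tag{8}$$

Together with (a), this yields $\Psi=o(c)$.

Now take a largest missing rectangle, so that $|P|=|K|$. Let $V$ vanish on its core. Multiply $x_v$ by $e^z$ on $P$ and by $e^{-z}$ on $K$. This changes neither the sum of the log-determinants nor any observed entry outside the core. Stationarity at $z=0$ and (8) give

$$\sigma^{-2}\sum_{(i,j)\in\rm core}\operatorname{tr}(S_iS_j)=\frac1c\Big(\sum_{v\in P}\operatorname{tr}S_v-\sum_{v\in K}\operatorname{tr}S_v\Big)\le\frac1c\sum_{v\in P}\operatorname{tr}S_v\to0.$$

Pick a core edge $(i,j)$. A maximum matching pairs $i$ with some $j'\in Q$ and $j$ with some $i'\in P$. By (b),

$$\operatorname{tr}(S_{i'}S_{j'})\ge\frac{\operatorname{tr}(S_j^{-1}S_i^{-1})}{C}\ge\frac{H^2}{C\operatorname{tr}(S_iS_j)}\to\infty .$$

**The estimator when $H=1$.** If $\rho=M$, keep the four vertices just chosen and take $\mathcal I=P\cup Q$. If $\rho>M$, take $i',j'\in D$ as above, let $j$ and $i$ be neighbors of $i'$ and $j'$ respectively, and take any maximum independent set.

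Apply Lemma 8 with $\xi$ the indicator of these four vertices and with $t$ large and fixed. On both edges $(i',j)$ and $(i,j')$, it gives $\widehat U_e^2/\langle U_e^2\rangle\ge1/2$. This ratio is the product of the numbers $\mu_v^2/S_v\le1$ at the two ends of $e$. Hence $\widehat U_{i'j'}^2\ge S_{i'}S_{j'}/4$, and the lower bounds above pass to $\widehat U$. This proves Theorem 1.

**Erased entries.** If $i$ and $j$ are forced, (7) gives $\operatorname{tr}(S_iS_j)=O(c^{-2})$. Otherwise some maximum independent set meets the edge $(i,j)$. Apply Lemma 8 with $\xi$ the indicator of $\{i,j\}$. For large fixed $t$, it gives $\widehat U_{ij}\ge t/2$ for all large $c$. This proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

The set of all columns has $J=-2\tau M$. If $\tau<\tau^*$, every minimizer of $J$ therefore has size $M$ and an empty core. If $\tau>\tau^*$, the minimizer has more than $M$ vertices, so it comes from a missing rectangle. In both cases all minimizers share one core, which we call $E$.

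Let $U^E$ equal $0$ on $E$ and $U^*$ on $\Omega\setminus E$. Put $\Phi^*=\min J+\tau n$, $\tau_\sigma=\sigma^2\log c$ and $y_v=\log x_v^2/\log c$. Define

$$\Phi(x)=\|V-U\|_\Omega^2+\sum_v\big(\sigma^2c^{\,y_v-1}-\tau_\sigma y_v\big).$$

The exact posterior is $\pi=Z^{-1}e^{-\Phi/(2\sigma^2)}\,d\omega$, where $d\omega=\prod_v dx_v/|x_v|$.

For $\log c\ge8$ and $y\ge2$, the inequality $e^z\ge z^2/2$ gives $\sigma^2c^{\,y-1}\ge2\tau_\sigma y$. Therefore

$$\Phi\ge\|V-U\|_\Omega^2+\tau_\sigma(\|y\|_1-4n).\tag{9}$$

**Lemma 9** *Along any sequence with $\sigma\to0$ and arbitrary points $x$, we have $\liminf\Phi(x)\ge\Phi^*$. If $\Phi(x)\to\Phi^*$, then $U\to U^E$ on $\Omega$, and in case 2 also $y_v\to1$ for $v\in P\cup Q$.*

On each orthant, $d\omega=(\tfrac12\log c)^n\,dy$. So (9) gives $\int(1+\|V-U\|_\Omega^2)e^{-\Phi}d\omega=O((\log c)^n)$. It follows that, for each fixed $a$,

$$\int_{\Phi\ge a}(1+\|V-U\|_\Omega^2)\,e^{-\Phi/(2\sigma^2)}\,d\omega\le e^{-(a+o(1))/(2\sigma^2)}.\tag{10}$$

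By Lemma 9, this implies $2\sigma^2\log Z\le-\Phi^*+o(1)$.

Write $U_{ij}^*=\xi_i\xi_j$, and let $\mathcal I$ minimize $J$. Consider the trial distribution

$$x_v\sim\mathcal N(\sqrt c\,\xi_v,\ c\sigma^2)\ \ (v\in\mathcal I),\qquad x_v\sim\mathcal N(\xi_v/\sqrt c,\ \sigma^2/c)\ \ (v\notin\mathcal I).$$

Substitution in (2) gives $\sigma^2\mathcal L\to\Phi^*$. For every trial distribution,

$$0\le{\rm KL}(r\|\pi)=\tfrac12\mathcal L(r)-\tfrac n2\log(2\pi e)+\log Z,$$

where $\pi$ inside the logarithm is the usual constant. Hence $2\sigma^2\log Z\to-\Phi^*$, and every VB posterior has ${\rm KL}(r\|\pi)=o(\sigma^{-2})$.

Fix $\varepsilon>0$ and let $\mathcal B=\{\Phi\ge\Phi^*+\varepsilon\}$. By (10), for small $\sigma$,

$$\int_{\mathcal B}(1+\|V-U\|_\Omega^2)\,d\pi\le e^{-\varepsilon/(4\sigma^2)}.$$

Since $\varepsilon$ is arbitrary, Lemma 9 proves all claims about the exact posterior.

For a VB posterior, the data-processing inequality gives

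$$r(\mathcal B)\le\frac{{\rm KL}(r\|\pi)+\log2}{\log(1/\pi(\mathcal B))}\to0 .$$

So the same limits hold in $r$-probability.

Any polynomial $Y$ of degree at most two in a Gaussian vector satisfies $\langle Y^4\rangle\le81\langle Y^2\rangle^2$, by hypercontractivity. The Paley–Zygmund inequality then gives $Y^2\ge\langle Y^2\rangle/2$ with probability at least $1/324$. Taking $Y=U_e-U_e^E$ upgrades convergence in probability to convergence in mean square.

In case 2, taking $Y=x_v$ and also using Markov's inequality gives $S_v=c^{1+o(1)}$ for $v\in P\cup Q$. Each such $v$ lies on an edge $e\notin E$, where $U_e\to U_e^*\ne0$ in mean square. Thus $\widehat U_e^2/\langle U_e^2\rangle\to1$, which forces $\mu_v^2/S_v\to1$. Hence $|\widehat U_{ij}|=c^{1+o(1)}$ on $P\times Q$. ∎

## Appendix D. Proof of Theorem 4 and Corollary 1

Replacing $(U,V,c)$ by $(U,V,c)/\sigma$, we may assume $\sigma=1$. Constants now depend only on $H$. Put

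$$W=U^*_{RK},\qquad Z_0=U^\circ_{RK},\qquad h_0=\operatorname{rank}Z_0,\qquad e_0=L\log M-(M-L)\log c.$$

Fix a VB posterior. For $X\in\{P,Q,R,K\}$, define $G_X=c^{-1}I_H+\sum_{v\in X}S_v$. Let $\lambda_1\ge\dots\ge\lambda_H$ be the eigenvalues of $G_RG_K$. The eigenvalues of a product of two positive semidefinite matrices are monotone in each factor. Hence

$$\lambda_h\ge c^{-2},\qquad\lambda_h\ge\gamma_h(\widehat U_{RK})^2.\tag{11}$$

Set $t_h=\max(\delta,0)\log(c^2\lambda_h)\ge0$.

**Lemma 10** $\ \min\mathcal L\le\|V-U^\circ\|_\Omega^2+He_0-(H-h_0)\widetilde\gamma^{\,2}+CM\log s.$

**Lemma 11** *We have $\|\widehat U\|_\Omega^2\le CsM$ and*

$$\min\mathcal L\ge\|V-\widehat U\|_\Omega^2+He_0-H\widetilde\gamma^{\,2}+\sum_ht_h-CM\log s.$$

Let $\Delta=\|\widehat U-U^\circ\|_\Omega$. Each observed block of $\widehat U-U^\circ$ has rank at most $2H$. The inner product of $\mathcal E$ with this difference over $\Omega$ is therefore at most $C\sqrt M\Delta$ in absolute value. The two lemmas give

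$$\|U^*-\widehat U\|_\Omega^2+\sum_ht_h\le f(Z_0)+C\sqrt M\Delta+CM\log s,\tag{12}$$

where $f(Z)=\|W-Z\|^2+\widetilde\gamma^{\,2}\operatorname{rank}Z$.

Let $\hat h$ be the number of indices with $\lambda_h\ge M/s$. Each of them has $t_h\ge\widetilde\gamma^{\,2}-M\log s$. Let $Z$ be a best approximation of $\widehat U_{RK}$ of rank at most $\hat h$. By (11), $\|\widehat U_{RK}-Z\|^2\le HM/s$. The matrices $\widehat U_{RK}$, $W$ and $Z_0$ have norm $O(\sqrt{sM})$. So replacing $\widehat U_{RK}$ by $Z$ changes its squared distances to $W$ and $Z_0$ by $O(M)$.

Let $\Delta_1^2$ be the part of $\Delta^2$ outside the core. Then (12) becomes

$$\Delta_1^2+\Big[\|W-Z\|^2+\hat h\widetilde\gamma^{\,2}-f(Z_0)\Big]+\sum_{h>\hat h}t_h\le C\sqrt M\Delta+CM\log s.\tag{13}$$

The bracket is at least $f(Z)-f(Z_0)$. To bound this difference, put $W'=Z_0+(W-Z_0)/(1-\eta)$. As a function of $Z$,

$$f(Z)-\eta\|Z-Z_0\|^2=(1-\eta)\|W'-Z\|^2+\widetilde\gamma^{\,2}\operatorname{rank}Z+\text{const}.$$

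By the Eckart–Young theorem, the right side is minimized by hard-thresholding $W'$ at squared level $\widetilde\gamma^{\,2}/(1-\eta)$, with ties resolved arbitrarily. The gap condition shows that $Z_0$ is such a minimizer. Thus $f(Z)-f(Z_0)\ge\eta\|Z-Z_0\|^2$.

Now (13) gives $\eta\Delta^2\le C\sqrt M\Delta+CM\log s$, which proves (4). It also shows that the right side of (13) is at most $C\eta^{-1}M\log s$.

Next assume the additional hypotheses of (5), with $C'$ large. They force $\widetilde\gamma>0$, hence $\delta>0$. The gap condition gives

$$f(Z_0)=\sum_{h\le H}\min\{\gamma_h(W)^2,\widetilde\gamma^{\,2}\}\le(H-\eta)\widetilde\gamma^{\,2}.$$

If $\hat h=H$, the bracket in (13) would be at least $\eta\widetilde\gamma^{\,2}\ge\eta g^2$, which exceeds the right side. Hence $\hat h<H$ and $t_H\le C\eta^{-1}M\log s$. By (11),

$$\gamma_H(\widehat U_{RK})\le c^{-1}s^{CM/(\eta\delta)}.$$

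By (4) and Weyl's inequality, $\gamma_H(\widehat U_{PK})$ and $\gamma_H(\widehat U_{RQ})$ are at least $g/2$. So the four blocks of the mean factors all have rank $H$, and

$$\widehat U_{PQ}=\widehat U_{PK}\,\widehat U_{RK}^{+}\,\widehat U_{RQ},\tag{14}$$

where $+$ denotes the pseudoinverse. This is a composition of isomorphisms between $H$-dimensional spaces. Its norm is therefore at least $(g/2)^2/\gamma_H(\widehat U_{RK})$, which proves (5). ∎

For Corollary 1, take $s=3\kappa\log m$. Then $\delta=m$, $g^2=\gamma_1(W)^2=\kappa m\log m$, and $\widetilde\gamma^{\,2}=m\log(3m)$. For $\kappa\ne1$ and large $m$, the gap condition holds with a fixed $\eta$. Also $M\log s=o(g^2)$.

If $\kappa<1$, then (5) gives $\|\widehat U\|\ge m^{1-o(1)}$, while $\|U^*\|=m^{1/2+o(1)}$.

If $\kappa>1$, then $U^\circ=U^*$, and (4) gives relative error $o(1)$ on each observed block. Identity (14) holds for both $\widehat U$ and $U^*$. For rank one, $Y^+=Y^\top/\|Y\|^2$, and $\|U^*_{PQ}\|=\|U^*_{PK}\|\|U^*_{RQ}\|/\|U^*_{RK}\|$. So the missing block also has relative error $o(1)$.

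For the narrower prior, $c^2M=s$ and $\widetilde\gamma^{\,2}=m\log s=o(g^2)$. The last argument then applies for every $\kappa>0$. ∎

## Appendix E. Proof of Theorem 5

Normalize the likelihood as $\exp(-\|V-U\|_\Omega^2/(2\sigma^2))\le1$. Let $\mathcal I$ be a maximum independent set. Consider the event that $\|x_v\|\le\sqrt c$ on $\mathcal I$ and $\|x_v\|\le1/\sqrt c$ elsewhere. Its prior probability is at least $c^{-H\nu}/C$, and on it $|U_e|\le1$ for every edge. So the evidence is at least $c^{-H\nu}/C$, where $\nu=L-(\rho-M)$.

We next bound the prior probability of $\{\|U\|\le t\}$. The exponent is that of Aoyagi and Watanabe (2005), and we derive it for completeness. Let $z_1\ge\dots\ge z_H$ be the singular values of the standard Gaussian matrix $B/\sqrt c$. Integrating out $A$ gives

$$\Pr(\|U\|\le t)\le e^{t^2/2}\,\mathbb E\,e^{-\|U\|^2/2}=e^{t^2/2}\,\mathbb E\prod_h(1+c^2z_h^2)^{-M/2}.$$

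The density of $z$ is proportional to

$$\prod_hz_h^{L-H}e^{-z_h^2/2}\prod_{h<h'}(z_h^2-z_{h'}^2)\le\prod_hz_h^{a_h-1}e^{-z_h^2/2},\qquad a_h=L+H+1-2h .$$

The integral $\int_0^\infty(1+c^2z^2)^{-M/2}z^{a-1}e^{-z^2/2}dz$ is $O(c^{-\min(a,M)})$, with an extra factor $\log c$ if $a=M$. At most one $a_h$ equals $M$, and

$$\sum_h\min(a_h,M)=HL-\lfloor\max(H+L-M,0)^2/4\rfloor .$$

Dividing by the lower bound on the evidence proves the theorem. ∎

## Appendix F. Proof of Lemmas

### F.1 Proof of Lemma 6

Let $P$ be a nonempty row set with $|P|<M$. Either $P$ is adjacent to every column, or it forms a missing rectangle with its non-neighbors. Since $\rho<M$, it has more than $|P|$ neighbors in both cases.

If $L<M$, Hall's condition therefore survives the deletion of any column. If $L=M$, it survives the deletion of both ends of any edge. ∎

### F.2 Proof of Lemma 7

By (6), every trial distribution satisfies

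$$\begin{aligned}\mathcal L+Hd\log c={}&\sum_{e=(i,j)\in\Omega}\Big[\frac{\langle(V_e-U_e)^2\rangle}{\sigma^2}-w_e\log\det(S_iS_j)\Big]\\&+\sum_v\Big[\operatorname{tr}\frac{S_v}c-w_v\log\det\frac{S_v}c\Big]+\sum_v\log\frac{\det S_v}{\det\Sigma_v}.\end{aligned}\tag{15}$$

The terms of the last two sums are nonnegative. Also $\langle(V_e-U_e)^2\rangle\ge\frac12\operatorname{tr}(S_iS_j)-V_e^2$. So each bracket is at least a constant plus a sum of terms $a\lambda-w\log\lambda$, where $\lambda$ runs over the eigenvalues of $S_iS_j$ or of $S_v/c$. Here $a>0$ and $w\in[0,1]$ do not depend on $c$. Each such term is bounded below. It diverges as $\lambda\to\infty$, and also as $\lambda\to0$ when $w>0$.

Now take zero means, with $\Sigma_v=cI_H$ on a maximum independent set and $\Sigma_v=I_H/c$ elsewhere. This gives

$$\min\mathcal L+Hd\log c\le\sigma^{-2}(\|V\|_\Omega^2+H|\Omega|)+Hn .$$

At a minimizer, all the eigenvalues above are therefore bounded. Those with $w>0$ are also bounded away from zero. These are statements (a) and (b). ∎

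### F.3 Proof of Lemma 8

Let $u$ be the first coordinate vector. Take

$$(\mu_v,\Sigma_v)=\begin{cases}(\sqrt c\,\xi_vu,\ ct^{-2}I_H)&v\in\mathcal I,\\(t\xi_vu/\sqrt c,\ I_H/c)&v\notin\mathcal I.\end{cases}$$

On an edge meeting $\mathcal I$, the entry $U_e$ has mean $V_e$ and variance at most $H+2$. On the core, $\langle U_e^2\rangle\le(t^2+H)^2/c^2\le1$. The terms $\operatorname{tr}S_v/c$ are bounded. Hence $\min\mathcal L+Hd\log c\le C\log t$.

At a minimizer, put $T=\langle\|V-U\|_\Omega^2\rangle$. Then $\operatorname{tr}(S_iS_j)\le2t^2+2T$ on every edge, so (15) gives

$$T/\sigma^2-H\nu\log(2t^2+2T)\le C\log t .$$

Since $\log(2t^2+2T)\le\log(2t^2)+\log(1+T)$, this implies $T\le C\log t$. ∎

### F.4 Proof of Lemma 9

It suffices to consider subsequences on which $\Phi$ is bounded above. By (9), we may assume that $y$ and $(U_e)_{e\in\Omega}$ converge, and we use the same letters for their limits.

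Since $\sigma^2c^{\,y_v-1}$ is bounded, the limit has $y_v\le1$. Since $U_{ij}^2=c^{\,y_i+y_j}$, it has $y_i+y_j\le0$ on every edge. Moreover, $U_e=0$ on the set $E_y$ of edges where this inequality is strict.

We use the standard threshold rounding for bipartite vertex covers. For $z$ uniform on $(-1,1)$, let

$$\mathcal I_z=\{\text{rows }i:y_i>z\}\cup\{\text{columns }j:y_j>-z\}.$$

This set is independent. It contains $v$ with probability at least $(1+y_v)/2$, so $\sum_vy_v\le2\,\mathbb E|\mathcal I_z|-n$. An edge lies in its core only if $y_i\le z\le-y_j$. Hence ${\rm core}(\mathcal I_z)\subseteq E_y$ almost surely. Therefore

$$\begin{aligned}\liminf\Phi&\ge\sum_{e\notin E_y}(U_e-U_e^*)^2+\sum_{e\in E_y}(U_e^*)^2-\tau\sum_vy_v\\&\ge\sum_{e\notin E_y}(U_e-U_e^*)^2+\mathbb EJ(\mathcal I_z)+\tau n\ \ge\ \Phi^* .\end{aligned}$$

Suppose $\Phi\to\Phi^*$, so that equality holds throughout. Then $U=U^*$ off $E_y$, and $\mathcal I_z$ minimizes $J$ almost surely. Its core equals $E_y$ almost surely, because no $U_e^*$ vanishes. Thus $E_y=E$. In case 2, $\mathcal I_z=P\cup Q$ almost surely, which forces $y_v=1$ on $P\cup Q$. This holds for every subsequential limit. ∎

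### F.5 Proof of Lemma 10

We construct trial distributions with diagonal covariances. Let $k\in\{s,s^2\}$ satisfy $k\le c^2M$. For each coordinate $h$, choose $\mathcal I_h$ to be the set of all columns or, when $\delta>0$, possibly $P\cup Q$. Give that coordinate variance $c/k$ on $\mathcal I_h$ and variance $1/(cM)\le c/k$ elsewhere. Suppose that the means satisfy

$$\sum_{v\in\mathcal I_h}\mu_{vh}^2\le2cM,\qquad\sum_{v\notin\mathcal I_h}\mu_{vh}^2\le Ck/c.\tag{16}$$

Every vertex has degree at most $M$, and $\mathcal I_h$ is independent. So coordinate $h$ contributes at most

$$2cM\cdot\frac{M}{cM}+\frac{Ck}c\cdot\frac{Mc}k+M^2\cdot\frac ck\cdot\frac1{cM}=O(M)$$

to the total variance of the observed entries. It also contributes $O(M)$ to $\sum_v\operatorname{tr}S_v/c$. Its contribution to $-\sum_v\log\det\Sigma_v$ is $|\mathcal I_h|\log k+e_0$, reduced by $\widetilde\gamma^{\,2}$ if $\mathcal I_h=P\cup Q$. Writing $\bar U$ for the trial mean, we obtain

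$$\mathcal L\le\|V-\bar U\|_\Omega^2+He_0-\widetilde\gamma^{\,2}\,\#\{h:\mathcal I_h=P\cup Q\}+CM\log s.\tag{17}$$

**Case $\widetilde\gamma^{\,2}\le6M\log s$.** Take $k=s$, and let every $\mathcal I_h$ be the set of columns. Use the singular value decomposition of $U^*$, scaling each right vector to squared norm $cM$. Then (16) holds and $\bar U=U^*$. Since $U^*-U^\circ$ is a single observed block of rank at most $H$,

$$\|V-U^\circ\|_\Omega^2\ge\|V-U^*\|_\Omega^2-9HM .$$

Also $(H-h_0)\widetilde\gamma^{\,2}\le6HM\log s$. So (17) gives the claim.

**Case $\widetilde\gamma^{\,2}>6M\log s$.** Now $0<\delta\le M$, so $c^2M>s^6$. Take $k=s^2$. Let $(\gamma_h,u_h,v_h)$, $h\le h_0$, be the singular triples of $Z_0$, with the vectors padded by zeros. Following Wedderburn's rank reduction, put

$$b_h=U^*v_h,\qquad a_h=U^{*\top}u_h/\gamma_h,\qquad U'=U^*-\sum_{h\le h_0}b_ha_h^\top .$$

The core block of $\sum_{h\le h_0}b_ha_h^\top$ is $Z_0$. Since $\gamma_h^2>M$, we have $\|b_h\|\|a_h\|\le s\sqrt M$.

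The vectors $a_h$ are orthogonal to $\ker U^*$, and $a_h^\top v_{h'}$ equals $1$ if $h=h'$ and $0$ otherwise. So $U'$ annihilates the direct sum of $\ker U^*$ and the span of the $v_h$. Its rank is therefore at most $H-h_0$. Its singular value decomposition gives $U'=\sum_{h_0<h\le H}b_ha_h^\top$ with $\|b_h\|\|a_h\|\le Cs\sqrt M$.

For $h\le h_0$, let $\mathcal I_h$ be the set of columns, and rescale the pair $(b_h,a_h)$ so that $\|a_h\|^2=cM$. For $h>h_0$, let $\mathcal I_h=P\cup Q$. Rescale the pairs $(b_{h,P},a_{h,K})$ and $(b_{h,R},a_{h,Q})$ separately, preserving their outer products, so that the parts on $P$ and on $Q$ have squared norm $cM$. A pair with zero outer product is set to zero.

These means satisfy (16). The mean $\bar U$ equals $U^*$ on $P\times K$ and on $R\times Q$. On the core it equals $Z_0+\Gamma$, where $\operatorname{rank}\Gamma\le H$ and $\|\Gamma\|\le Cs^2/c\le C\sqrt M/s$. Since $\|V_{RK}-Z_0\|_{\rm op}\le C\sqrt{sM}$, the term $\Gamma$ changes the squared residual by $O(M)$. Again (17) gives the claim. ∎

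### F.6 Proof of Lemma 11

Put $T=\langle\|U\|_\Omega^2\rangle$ and $Y=\sum_{e\in\Omega}V_e\widehat U_e$. Stationarity under a common rescaling of all rows, and of all columns, gives

$$T-Y+\frac1c\sum_i\operatorname{tr}S_i=HL,\qquad T-Y+\frac1c\sum_j\operatorname{tr}S_j=HM .$$

Each observed block of $V$ has operator norm at most $4\sqrt{sM}$, and each block of $\widehat U$ has rank at most $H$. So $|Y|\le C\sqrt{sMT}$. It follows that $\|\widehat U\|_\Omega^2\le T\le CsM$ and $\sum_v\operatorname{tr}S_v\le CcsM$.

Since $c^2M\ge s$, we obtain $\operatorname{tr}G_X\le CcsM$ for each $X$, and $\operatorname{tr}(G_XG_{X'})\le CsM$ for each observed block $X\times X'$. With $\ell_X=\log\det G_X$, these bounds give

$$\ell_X\le H\log(cM)+C\log s,\qquad\ell_X+\ell_{X'}\le H\log M+C\log s.\tag{18}$$

By concavity of $\log\det$ and the inequality $|X|\log(M/|X|)\le M$,

$$-\sum_v\log\det\Sigma_v\ge Hn\log M-\sum_X|X|\ell_X-CM.\tag{19}$$

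If $\delta\le0$, some matching covers all rows. Group the terms of $\sum_X|X|\ell_X$ into $L$ matched pairs and $M-L$ single columns. By (18), the right side of (19) is then at least $He_0-CM\log s$.

If $\delta>0$, use the identity

$$\sum_X|X|\ell_X=|P|(\ell_P+\ell_K)+(|R|+\delta)(\ell_R+\ell_Q)+(M-L)\ell_Q-\delta(\ell_R+\ell_K).$$

Apply (18) to the first three terms, and note that $\ell_R+\ell_K=\sum_h\log\lambda_h$. The right side of (19) is then at least

$$He_0+\delta\sum_h\log(\lambda_h/M)-CM\log s=He_0-H\widetilde\gamma^{\,2}+\sum_ht_h-CM\log s .$$

In both cases, the remaining terms of (2) are at least $\|V-\widehat U\|_\Omega^2$. ∎
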